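# WEIGHTED ERROR NORMS FOR GRADIENT AND LANCZOS ITERATIONS IN THE SYMMETRIC EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which inner products $(\cdot,f(A)\,\cdot)$ the Ritz vectors of gradient and Lanczos iterations approach the eigenvector of the smallest eigenvalue $\lambda_1$ monotonically. The error energy below every spectral cutoff is shown to contract in each step. Hence the known sharp Ritz vector estimates hold whenever $f(\lambda)/(\lambda-\lambda_1)$ is nonincreasing. For one gradient step, the exact worst-case factor is found for every positive weight. If $f(\lambda)$ is not comparable to $\lambda$ at infinity, then the Lanczos angles are monotone for all positive definite matrices if and only if $f(\lambda)/\lambda$ is nonincreasing. The same holds for conjugate gradient errors, for which we also determine all monotone combinations of the modal energies with spectrum-independent coefficients.

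**Key words.** Steepest descent, Lanczos method, Ritz vector, weighted norm, monotone convergence, conjugate gradients.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $n\ge3$, be a symmetric matrix whose smallest eigenvalue is wanted together with its eigenvector. A problem $Ax=\lambda Mx$ with positive definite $M$ takes this form in an $M$-orthonormal basis. The iterations studied here see only one direction in each eigenspace, so we assume
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1<\dots<\lambda_n .$$
The eigenvectors are $e_1,\dots,e_n$, the components of $x$ are $x_k$, and $\rho$ is the Rayleigh quotient. Arithmetic is exact. The *lowest Ritz vector* of a subspace is the one belonging to its smallest Ritz value.

Steepest descent replaces $x$ by the lowest Ritz vector $x'$ of $\operatorname{span}\{x,Ax\}$. It satisfies
$$\tan\angle(x',e_1)\le\frac{\lambda_n-\lambda_2}{\lambda_n-\lambda_1}\,\tan\angle(x,e_1),\tag{1.1}$$
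see Knyazev and Skorokhodov [6] and Neymeyr, Ovtchinnikov and Zhou [8]. The latter paper also treats steepest ascent and the $A$-gradient, whose search space is $\operatorname{span}\{x,A^{-1}x\}$. Neymeyr and Zhou [9] proved sharp product bounds for restarted Krylov iterations. For linear systems, Hestenes and Stiefel [5] showed that the conjugate gradient (CG) error decreases in the Euclidean norm as well as in the $A$-norm.

All these results use one of the two inner products that come with the problem. Asymptotic rates do not depend on the norm, cf. [11], but stepwise estimates do. Passing to another norm by equivalence introduces constants which, for discretized differential operators, depend on the mesh.

Our question comes from the proof of [8, Lemma 3.1]. There it is observed that, for $n=3$ and $\rho(x)<\lambda_2$, estimate (1.1) survives a weighting of the axes with
$$\omega_3/\omega_2\le(\lambda_3-\lambda')/(\lambda_2-\lambda'),\qquad\lambda'=\rho(x').\tag{1.2}$$
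The passage to $\mathbb R^n$ in [8] uses the subspace $\operatorname{span}\{e_1,x,Ax\}$. This subspace is not invariant, and general weights are lost in the reduction. *Which weights can be used in $\mathbb R^n$?*

For $\omega_1>0$ and $\omega_2,\dots,\omega_n\ge0$ let
$$\tan^2\angle_\omega(x,e_1)=\frac{1}{\omega_1x_1^2}\sum_{k\ge2}\omega_kx_k^2 .$$
For $c<\lambda_2$ we call $\omega$ *$c$-admissible* if $\omega_k/(\lambda_k-c)$ is nonincreasing in $k=2,\dots,n$. Condition (1.2) is $\lambda'$-admissibility.

We prove that this condition suffices in every dimension, for both gradients, and for every step of the Lanczos process. In particular, each of the truncated energies
$$\sum_{k=2}^j(\lambda_k-\lambda_1)\,x_k^2/x_1^2,\qquad j=2,\dots,n,\tag{1.3}$$
contracts in every step, although single components may grow. We also prove converses. One gradient step tolerates a larger class of weights, which we determine exactly. The second Lanczos step removes this tolerance, except possibly for weights comparable to $\lambda$ at infinity.

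The proofs combine two known ideas. The comparison vector $(\lambda_nI-A)x$ is taken from [8]. The single sign change of $p(\lambda)^2/(\eta-\lambda)$, where $\eta$ is a zero of an orthogonal polynomial $p$, was used by Nemirovskii and Polyak [7], see also [4]. They take the smallest zero and bound the CG error in terms of the initial error. Using all zeros together allows us to compare consecutive iterates.

Section 2 contains the comparison principle. Section 3 gives the mini-dimensional analysis of the first two steps. The estimates in $\mathbb R^n$ and their converse follow in Section 4. Section 5 treats linear systems and matrix functions.

## 2. A comparison principle for Ritz vectors

We repeatedly use the following *sign rule*. Let $h_1,\dots,h_N$ be nonnegative up to some index and nonpositive after it, and let $\sum_kh_k\ge0$. The partial sums first rise and then fall, so all of them are nonnegative. Summation by parts gives $\sum_k\varphi_kh_k\ge0$ whenever $\varphi_1\ge\dots\ge\varphi_N\ge0$.

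For $0<\eta_1<\dots<\eta_m$ and $\theta_i\in(0,\infty]$ put
$$p(t)=\prod_{i=1}^m(1-t/\eta_i),\qquad q(t)=\prod_{i=1}^m(1-t/\theta_i).$$
The partial fraction expansion of $(q/p-1)/t$ yields
$$\frac{q(t)}{p(t)}=1+\sum_{i=1}^m\frac{c_i\,t}{\eta_i-t},\qquad c_i=\Big(1-\frac{\eta_i}{\theta_i}\Big)\prod_{l\ne i}\frac{1-\eta_i/\theta_l}{1-\eta_i/\eta_l}.\tag{2.1}$$
All $c_i$ are nonnegative if
$$\eta_1\le\theta_1\le\eta_2\le\dots\le\eta_m\le\theta_m.\tag{2.2}$$
They are all nonpositive if $\theta_1\le\eta_1\le\dots\le\theta_m\le\eta_m$. Below, a quotient such as $p(t)^2/(\eta_i-t)$ is always read as a polynomial.

**LEMMA 2.1.** *Let $0<t_1<\dots<t_N$, $u_k\ge0$ and $\varphi_1\ge\dots\ge\varphi_N\ge0$. Assume (2.2) and*
$$\sum_ku_kt_k\,\frac{p(t_k)^2}{\eta_i-t_k}\ge0,\qquad i=1,\dots,m.\tag{2.3}$$
*Then*
$$\sum_k\varphi_ku_k\,p(t_k)^2\le\sum_k\varphi_ku_k\,p(t_k)q(t_k)\le\sum_k\varphi_ku_k\,q(t_k)^2 .$$

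*Proof.* By (2.1), $p(q-p)=\sum_ic_i\,t\,p^2/(\eta_i-t)$ with $c_i\ge0$. The sign rule applies to the terms of each sum (2.3) and gives the first inequality. The second follows from $q(q-p)=p(q-p)+(q-p)^2$. $\square$

Let $\mathcal K_m(w)=\operatorname{span}\{w,Aw,\dots,A^{m-1}w\}$. If $w$ has more than $m$ nonzero components, the following facts are standard [3].

- The Ritz values in $\mathcal K_m(w)$ are the zeros of the orthogonal polynomial of degree $m$ for the weights $w_k^2$ at the points $\lambda_k$.
- They are simple and lie in $(\lambda_1,\lambda_n)$. An eigenvalue lies strictly between any two of them.
- They are the nodes of the Gauss rule, which has positive weights and is exact up to degree $2m-1$.
- The Ritz vector for one of them is a multiple of $r(A)w$, where the zeros of $r$ are the other $m-1$ Ritz values.

In particular, the lowest Ritz vector has a nonzero first component if $w_1\neq0$. If $w_1\ne0$ and $w$ has at most $m$ nonzero components, then the lowest Ritz vector is $e_1$.

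**THEOREM 2.2.** *Let $w_1\ne0$, and let $w$ have at least $m+2$ nonzero components. Let $\lambda'<\eta_1<\dots<\eta_m$ be the Ritz values in $\mathcal K_{m+1}(w)$, and let $x'$ be the lowest Ritz vector. If the real numbers $\theta_i$ satisfy (2.2) and $\omega$ is $c$-admissible for some $c\le\lambda'$, then*
$$\tan\angle_\omega(x',e_1)\le\tan\angle_\omega(y,e_1),\qquad y=\prod_{i=1}^m(\theta_iI-A)\,w .$$

*Proof.* Shift $A$ so that $\lambda_1=0$. Up to scaling, $x'=p(A)w$ and $y=q(A)w$, and both vectors have the first component $w_1$.

The polynomial $(t-c)\,t\,p(t)^2/(\eta_i-t)$ has degree $2m+1$ and vanishes at $0,\eta_1,\dots,\eta_m$. The Gauss rule with $m+1$ nodes therefore gives
$$\sum_{k\ge2}(\lambda_k-c)\lambda_k\frac{p(\lambda_k)^2}{\eta_i-\lambda_k}\,w_k^2=g_0\,(\lambda'-c)\lambda'\,\frac{p(\lambda')^2}{\eta_i-\lambda'}\ge0,\tag{2.4}$$
where $g_0\in(0,\|w\|^2]$ is the weight of the node $\lambda'$. This is (2.3) for the points $\lambda_2,\dots,\lambda_n$ with $u_k=(\lambda_k-c)w_k^2$. Lemma 2.1 with $\varphi_k=\omega_k/(\lambda_k-c)$ yields
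$$\sum_{k\ge2}\omega_kw_k^2\,p(\lambda_k)^2\le\sum_{k\ge2}\omega_kw_k^2\,p(\lambda_k)q(\lambda_k)\le\sum_{k\ge2}\omega_kw_k^2\,q(\lambda_k)^2 .\tag{2.5}$$
Division by $\omega_1w_1^2$ proves the claim. $\square$

## 3. Mini-dimensional analysis

To treat both gradients at once, call $d$ a *geometry* if it is a polynomial of degree at most one that is positive on $[\lambda_1,\lambda_n]$. The gradient step in this geometry maps $x$ to the lowest Ritz vector $x'$ of $\mathcal K_2(d(A)^{-1}x)$. The Euclidean gradient corresponds to $d=1$. For positive definite $A$, the $A$-gradient corresponds to $d(\lambda)=\lambda$.

For $\theta\in[\lambda_1,\lambda_n]$, the function $(\theta-\lambda)/d(\lambda)$ decreases on $[\lambda_1,\lambda_n]$, since its derivative is $-d(\theta)/d(\lambda)^2$. Put
$$t(\lambda)=\frac{\lambda-\lambda_1}{d(\lambda)},\qquad t_k=t(\lambda_k),\qquad \kappa=1-\frac{t_2}{t_n}=\frac{(\lambda_n-\lambda_2)\,d(\lambda_1)}{(\lambda_n-\lambda_1)\,d(\lambda_2)}.\tag{3.1}$$

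The authors of [8] locate the poorest convergence of the Ritz values in three-dimensional invariant subspaces and remark that they lack such a result for the Ritz vectors. The next theorem supplies one for all positive weights. It uses a rational function that already appears in [8, Sec. 3.1]:
$$\gamma(\xi,\nu)^2=\sup_{\tau>0}\frac{(1-\xi)^2\,\tau\,(1+\nu\tau)}{(1+\tau)^2\,(\tau+\nu\xi^2)}.\tag{3.2}$$

**THEOREM 3.1.** *Let all $\omega_k$ be positive, and let $\varphi_k=\omega_k/(\lambda_k-\lambda_1)$ for $k\ge2$. For $2\le i<j\le n$ put $\xi_{ij}=t_i/t_j$ and $\nu_{ij}=\varphi_j/\varphi_i$. Then the gradient step satisfies*
$$\sup_x\frac{\tan\angle_\omega(x',e_1)}{\tan\angle_\omega(x,e_1)}=\max\Big\{\kappa,\ \max_{i<j}\gamma(\xi_{ij},\nu_{ij})\Big\},$$
*where $x$ ranges over all vectors with $0<\tan\angle_\omega(x,e_1)<\infty$. The supremum is approached within one subspace $\operatorname{span}\{e_1,e_i,e_j\}$. It is at most $1$ if and only if*
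$$\nu_{ij}\le\left(\frac{\sqrt2-\sqrt{\xi_{ij}}}{1-\sqrt{2\xi_{ij}}}\right)^2\qquad\text{whenever }\xi_{ij}<\tfrac12.\tag{3.3}$$

*Proof.* **Upper bound.** Let $\lambda_1=0$. We may assume that $x$ has at least three nonzero components, since otherwise $x'=e_1$. Let $\eta\in[\lambda_2,\lambda_n]$ be the larger Ritz value, $s=t(\eta)$ and $u_k=\lambda_kx_k^2$. As $x'$ is a multiple of $(\eta I-A)d(A)^{-1}x$, we have $x'_k/x'_1=(1-t_k/s)\,x_k/x_1$. The squared ratio of the tangents is thus
$$\sum_{k\ge2}\varphi_k(1-t_k/s)^2u_k\Big/\sum_{k\ge2}\varphi_ku_k .\tag{3.4}$$
Equation (2.4) with $c=0$ becomes
$$\sum_{k\ge2}t_k(1-t_k/s)\,u_k=g_0\,d(0)\,\lambda'^2\,(1-\lambda'/\eta)\ge0 .\tag{3.5}$$

Fix $s$. The vectors $u\ge0$ for which the left side of (3.5) is nonnegative form a polyhedral cone. As (3.4) is a quotient of linear forms, it is largest on an extreme ray of this cone. There are two kinds of such rays.

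A ray of the first kind has one nonzero entry $u_k$, with $t_k\le s\le t_n$. On it (3.4) is at most $\kappa^2$. A ray of the second kind has two nonzero entries,
$$u_i=t_j(t_j-s),\qquad u_j=t_i(s-t_i),\qquad t_i<s<t_j.\tag{3.6}$$
Let $\xi=\xi_{ij}$ and $\tau=\xi(t_j-s)/(s-t_i)$, which ranges over $(0,\infty)$. Then
$$\frac{u_j}{u_i}=\frac{\xi^2}{\tau},\qquad 1-\frac{t_i}s=\frac{1-\xi}{1+\tau},\qquad\frac{(1-t_j/s)^2u_j}{(1-t_i/s)^2u_i}=\tau .$$
So (3.4) is the quotient in (3.2) with $\nu=\nu_{ij}$.

**Sharpness.** Prescribe $s\in(t_i,t_j)$, take $u_i,u_j$ from (3.6), and let
$$x=e_1+\varepsilon\big(\sqrt{u_i/\lambda_i}\,e_i+\sqrt{u_j/\lambda_j}\,e_j\big).$$
Since $\lambda'\le\rho(x)=O(\varepsilon^2)$, the right side of (3.5) is $O(\varepsilon^4)$. Division by $\varepsilon^2$ shows that $t(\eta)$ tends to the prescribed $s$ as $\varepsilon\to0$. Thus $\gamma(\xi_{ij},\nu_{ij})$ is approached.

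For $x=\varepsilon e_1+e_2+\varepsilon'e_n$ we have $\eta\to\lambda_n$ as $\varepsilon\to0$. Letting $\varepsilon'\to0$ afterwards, the ratio tends to $\kappa$.

**The criterion.** On the ray (3.6), the quotient (3.4) is at most $1$ if and only if
$$\nu_{ij}\,(t_j-2s)(s-t_i)\le(2s-t_i)(t_j-s).$$
This is a restriction only for $t_i<s<t_j/2$. In that range it reads
$$\nu_{ij}\le\frac{2t_j+t_i-v}{t_j+2t_i-v},\qquad v=2s+\frac{t_it_j}{s}.$$
The right side increases with $v$. The least value $v=2\sqrt{2t_it_j}$ is taken at $s=\sqrt{t_it_j/2}$, which lies in the range. Inserting it gives (3.3). $\square$

The bound in (3.3) exceeds $2$ and tends to $2$ as $\xi_{ij}\to0$. So one gradient step always tolerates a rise of $\varphi_k$ by a factor of two. For $d=1$ and $\omega_k=(\lambda_k-\lambda_1)^2$, $k\ge2$, the criterion becomes $t_n/t_2\le3+2\sqrt2$. This agrees with the known threshold for monotone gradient norms in linear systems [10].

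**3.1. An obstruction in the second step.** A small component at a large eigenvalue can make the first step slightly too short. The second step then makes only a small correction to the low modes, and this correction detects any rise of the weight.

**LEMMA 3.2.** *Let $\psi:(0,\infty)\to(0,\infty)$ satisfy one of the following conditions:*

*(i) $\limsup_{t\to\infty}\psi(t)=\infty$;*

*(ii) $\liminf_{t\to\infty}\psi(t)=0$, and $\psi(a)<\psi(b)$ for some $a<b$.*

*Then there are $0<t_1<t_2<t_3$ and $u_1,u_2,u_3>0$ with the following property. Let $p_m$ minimize $\sum_ku_kp(t_k)^2$ subject to $\deg p\le m$ and $p(0)=1$, and let $N_m=\sum_k\psi(t_k)u_kp_m(t_k)^2$. Then $N_1>N_0$ or $N_2>N_1$.*

*Proof.* Take $(t_k)=(a,b,T)$ and $(u_k)=(1/a,\,1/b,\,h/T^2)$ with $h>0$. In case (i), $a<b$ are arbitrary. With $s=(a+b)/2$ we have
$$p_1(t)=1-t/s_1,\qquad s_1=\frac{a+b+h}{2+h/T}\to s+\frac h2\quad(T\to\infty).$$

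In case (i), let $T\to\infty$ with $\psi(T)\to\infty$. Then $N_0=o(\psi(T))$, whereas $N_1\sim h\,\psi(T)/s_1^2$. Hence $N_1>N_0$ eventually.

In case (ii), let $T\to\infty$ with $\psi(T)\to0$, and put
$$G(\alpha)=\frac{\psi(a)}a(1-\alpha a)^2+\frac{\psi(b)}b(1-\alpha b)^2 .$$
Then $N_1\to G(1/(s+h/2))$. Comparing $p_2$ with $(1-t/s)(1-t/T)$ gives
$$\limsup\sum_{k\le3}u_kp_2(t_k)^2\le\sum_{k\le2}u_k(1-t_k/s)^2.\tag{3.7}$$
Hence $p_2(a)=O(1)$ and $p_2(T)=O(T)$. The quadratic coefficient of $p_2$ is its divided difference at $0,a,T$, and so it is $O(1/T)$. Therefore the coefficients of $p_2$ are bounded, and every limit polynomial has degree at most one and the value $1$ at $0$.

Among such polynomials, $1-t/s$ is the unique minimizer of $\sum_{k\le2}u_kp(t_k)^2$. By (3.7), $p_2\to1-t/s$, so that $\liminf N_2\ge G(1/s)$. Finally,
$$G'(1/s)=(\psi(b)-\psi(a))(b-a)/s>0 .$$
If $h$ is fixed sufficiently small, then $N_2>N_1$ eventually. $\square$

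## 4. Convergence estimates and their range of validity

We now state the main results. With $d=1$, the first part of the next theorem describes a Lanczos step. Other geometries give steps of inverse, extended and rational Krylov processes. For $m=1$ both parts describe the gradient step.

**THEOREM 4.1.** *In both parts let $\omega$ be $c$-admissible for some $c\le\rho(x')$. The choice $c=\lambda_1$ always meets the latter condition.*

**1. Consecutive Ritz vectors.** *Let $v_1\ne0$, $m\ge1$, and let $d$ be a geometry. The lowest Ritz vectors $x$ of $\mathcal K_m(v)$ and $x'$ of $\mathcal K_{m+1}(d(A)^{-1}v)$ satisfy*
$$\tan\angle_\omega(x',e_1)\le\kappa\,\tan\angle_\omega(x,e_1)$$
*with $\kappa$ from (3.1). In particular, each truncated energy (1.3) contracts at least by the factor $\kappa^2$.*

**2. A restart cycle.** *Let $x_1\ne0$, $1\le m\le n-2$, and let $D$ be a product of $m$ geometries. The lowest Ritz vector $x'$ of $\mathcal K_{m+1}(D(A)^{-1}x)$ satisfies*
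$$\tan\angle_\omega(x',e_1)\le\frac{D(\lambda_1)}{D(\lambda_2)}\prod_{l=n-m+1}^n\frac{\lambda_l-\lambda_2}{\lambda_l-\lambda_1}\ \tan\angle_\omega(x,e_1).$$
*If $\omega_2>0$, this factor cannot be reduced for the given $A$ and $\omega$.*

*Proof.* Let $\lambda_1=0$, and let $w=d(A)^{-1}v$ or $w=D(A)^{-1}x$, respectively. If $w$ has at most $m+1$ nonzero components, then $x'=e_1$. Otherwise Thm. 2.2 applies, and we use its notation.

**Part 1.** Let $\theta_0<\dots<\theta_{m-1}$ be the Ritz values in $\mathcal K_m(v)$, and let $\theta_m=\lambda_n$. Since $\mathcal K_m(v)\subset\mathcal K_{m+1}(w)$, Cauchy's interlacing theorem gives (2.2). The vector $y$ of Thm. 2.2 is a multiple of $(\lambda_nI-A)d(A)^{-1}x$. As $(\lambda_n-\lambda)/d(\lambda)$ is nonnegative and decreasing, $|y_k/y_1|\le\kappa\,|x_k/x_1|$ for $k\ge2$. This proves the estimate. For (1.3), take $\omega_k=\lambda_k$ for $2\le k\le j$ and $\omega_k=0$ for $k>j$.

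**Part 2.** Let $\theta_m=\lambda_n$. For $i<m$ let $\theta_i$ be the largest eigenvalue strictly below $\eta_{i+1}$. Then (2.2) holds. The $\theta_i$ are distinct eigenvalues, so $\theta_i\le\lambda_{n-m+i}$.

Every eigenvalue $\lambda_k\ge\eta_1$ lies in one of the intervals $[\eta_i,\theta_i]$, on which $pq\le0$. For $\lambda_2\le\lambda_k<\eta_1$ we have
$$0\le p(\lambda_k)q(\lambda_k)\le q_*(\lambda_k)^2,\qquad q_*(t)=\prod_{l>n-m}(1-t/\lambda_l).$$
The function $q_*/D$ is positive and decreasing on $[0,\eta_1)$. Hence the first inequality in (2.5) gives
$$\sum_{k\ge2}\omega_kw_k^2\,p(\lambda_k)^2\le\frac{q_*(\lambda_2)^2}{D(\lambda_2)^2}\sum_{k\ge2}\omega_kx_k^2 .$$
Division by $\omega_1w_1^2=\omega_1x_1^2/D(0)^2$ proves the estimate.

For sharpness take $x=\varepsilon e_1+e_2+\varepsilon'\sum_{l>n-m}e_l$. As $\varepsilon\to0$, the Ritz values tend to $\lambda_2,\lambda_{n-m+1},\dots,\lambda_n$, so that $p\to q_*$. Then let $\varepsilon'\to0$. $\square$

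For the Euclidean angle and polynomial Krylov spaces, Part 2 is the product bound of [9]. Next we consider weights $\omega_k=f(\lambda_k)$ given by one function for all matrices. We call $f$ *comparable to $\lambda$* if $f(\lambda)/\lambda$ stays between two positive constants for all large $\lambda$.

**THEOREM 4.2.** *For $f:(0,\infty)\to(0,\infty)$ and $\omega_k=f(\lambda_k)$ consider the following statements.*

*(a) The function $f(\lambda)/\lambda$ is nonincreasing.*

*(b) For every positive definite $A$ and every $v$ with $v_1\ne0$, the $\omega$-angle between $e_1$ and the lowest Ritz vector of $\mathcal K_m(v)$ is nonincreasing in $m$.*

*(c) Statement (b) holds for $n=4$ and $m\le3$.*

*Then (a) implies (b), and (b) implies (c). If $f$ is not comparable to $\lambda$, all three are equivalent.*

*Proof.* Under (a) the weight is $0$-admissible, so Thm. 4.1 gives (b). Clearly (b) implies (c).

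Suppose that $f$ is not comparable to $\lambda$ and that (a) fails. For sufficiently small $\lambda_1>0$, the function $\psi(t)=f(\lambda_1+t)/t$ satisfies (i) or (ii) of Lemma 3.2. With $t_k,u_k$ from that lemma, put
$$\lambda_{k+1}=\lambda_1+t_k,\qquad v_1=1,\qquad v_{k+1}=\varepsilon\sqrt{u_k/t_k}\qquad(k=1,2,3).$$
For $m\le2$ write the lowest Ritz vector of $\mathcal K_{m+1}(v)$ as $p(A-\lambda_1I)v$ with $p(0)=1$. Its Ritz value is $\lambda_1+t'$ with $t'=O(\varepsilon^2)$.

The polynomial $(t-t')p(t)$ is orthogonal to $t\,r(t)$ for $\deg r<m$, which means
$$\sum_{k=1}^3(t_k-t')\,u_k\,p(t_k)\,r(t_k)=0 .$$
For $t'=0$ these are the nonsingular normal equations defining $p_m$. Hence $p\to p_m$ as $\varepsilon\to0$, and the squared tangent equals $\varepsilon^2(N_m+o(1))/f(\lambda_1)$. By Lemma 3.2, statement (c) fails for small $\varepsilon$. $\square$

The four Ritz vector estimates of [8, Thm. 4.1] concern descent to $e_1$ and ascent to $e_n$, each with both gradients. Their range of validity on the scale of powers of $A$ is as follows.

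**COROLLARY 4.3.** *Let $\omega_k=\lambda_k^\sigma$. For either gradient, the descent estimate holds in the $\omega$-angle for all positive definite $A$ if and only if $\sigma\le1$. The ascent estimate does so if and only if $\sigma\ge0$. Outside these ranges a single step can increase the angle.*

*Proof.* For $\sigma\le1$ the weight is $0$-admissible. Ascent is descent for $-A$ with $d(\lambda)=1$ or $d(\lambda)=-\lambda$. For $\sigma\ge0$ the weight is nonincreasing along the spectrum of $-A$, and hence admissible. Thm. 4.1 with $m=1$ gives the estimates.

For descent with $\sigma>1$ take $A=\operatorname{diag}(2,3,T)$ and let $T\to\infty$. For ascent with $\sigma<0$ take $A=\operatorname{diag}(\varepsilon,2,3)$ and let $\varepsilon\to0$. In all four cases $\xi_{23}$ tends to $0$ or $1/3$, while $\nu_{23}\to\infty$. Thus (3.3) fails. $\square$

The Euclidean angle and the $A$-angle used in [8] are therefore the endpoints of the interval of exponents for which all four estimates hold.

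## 5. Linear systems and matrix functions

Let $A$ be positive definite, and let $z^{(m)}$ be the error after $m$ CG steps for a linear system with matrix $A$. For a fixed step put
$$E_j(z)=\sum_{k\le j}\lambda_kz_k^2,\qquad\delta_j=E_j(z^{(m)})-E_j(z^{(m+1)}).$$

**THEOREM 5.1.**

**1.** *Every CG step satisfies, for $j=1,\dots,n$,*
$$E_j(z^{(m+1)})\le(1-\lambda_1/\lambda_n)^2\,E_j(z^{(m)}),\qquad 0\le\delta_j\le2\delta_n .$$

**2.** *Fix real numbers $\varphi_1,\dots,\varphi_n$. The quantity $\sum_k\varphi_k\lambda_k(z^{(m)}_k)^2$ is nonincreasing in $m$, for all $0<\lambda_1<\dots<\lambda_n$ and all $z^{(0)}$, if and only if*
$$\varphi_n\ge2\sum_{j<n}\max\{\varphi_{j+1}-\varphi_j,\,0\}.\tag{5.1}$$

**3.** *Let $f:(0,\infty)\to(0,\infty)$ not be comparable to $\lambda$. Then $(z^{(m)},f(A)z^{(m)})$ is nonincreasing in $m$, for all positive definite $A$ of any order and all $z^{(0)}$, if and only if $f(\lambda)/\lambda$ is nonincreasing.*

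*Proof.* **Part 1.** Assume $z^{(m)}\ne0$. Put $u_k=\lambda_k(z^{(0)}_k)^2$ and $\langle r\rangle_j=\sum_{k\le j}u_kr(\lambda_k)$. Write $z^{(m)}=q(A)z^{(0)}$ and $z^{(m+1)}=p(A)z^{(0)}$ with $p(0)=q(0)=1$. The CG polynomials satisfy
$$\langle t\,q\,r\rangle_n=0\quad(\deg r<m),\qquad\langle t\,p\,r\rangle_n=0\quad(\deg r\le m).\tag{5.2}$$
The zeros $\theta_i$ of $q$ and $\eta_i$ of $p$ interlace: $0<\eta_1<\theta_1<\dots<\theta_m<\eta_{m+1}\le\lambda_n$. By (5.2), condition (2.3) holds with equality. Lemma 2.1, applied to $p$ and $(1-t/\lambda_n)q$, gives the first estimate and thus $\delta_j\ge0$.

Next use (2.1) with $\theta_{m+1}=\infty$. All $c_i$ are positive, so $q/p$ increases from $-\infty$ to $\infty$ on each interval $(\eta_i,\eta_{i+1})$. It equals $1$ at a point $\zeta_i\in(\theta_i,\eta_{i+1})$. Therefore
$$q-p=\beta\,t\,g,\qquad g(t)=\prod_{i=1}^m(1-t/\zeta_i),\qquad\beta=\sum_ic_i/\eta_i>0 .$$
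By (5.2), $\langle t^2g\,r\rangle_n=0$ for $\deg r<m$. The zeros of $q$ interlace those of $g$ from the left, so (2.1) gives $q/g=1-\sum_ib_i\,t/(\zeta_i-t)$ with $b_i\ge0$. Hence
$$(q-p)\,q=\beta\,t\,g^2-\beta\sum_ib_i\,\frac{t^2g^2}{\zeta_i-t}.\tag{5.3}$$
Each $\langle t^2g^2/(\zeta_i-t)\rangle_j$ vanishes for $j=n$, and it is nonnegative for all $j$ by the sign rule. Moreover, $\langle(q-p)p\rangle_n=0$. We obtain
$$\delta_j=2\langle(q-p)q\rangle_j-\langle(q-p)^2\rangle_j\le2\beta\langle tg^2\rangle_j\le2\beta\langle tg^2\rangle_n=2\langle(q-p)q\rangle_n=2\delta_n .$$

**Part 2.** The decrement of the given quantity is $\varphi_n\delta_n-\sum_{j<n}(\varphi_{j+1}-\varphi_j)\delta_j$. By Part 1, (5.1) is sufficient.

For necessity let $J=\{j<n:\varphi_{j+1}\le\varphi_j\}$ and $m=|J|$. It suffices to construct problems in which $\delta_j/\delta_n$ tends to $0$ for $j\in J$ and to $2$ for the other $j<n$.

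Take $\lambda_k=R^{2k}$ and $a_k=R^k$ with $R\to\infty$. Let $\zeta_i$ now denote the unique zero of $\sum_ka_k/(\zeta-\lambda_k)$ in $(\lambda_i,\lambda_{i+1})$. At $\zeta=yR^{2i+1}$ with fixed $y>0$, this sum equals $R^{-i-1}(1/y-1+o(1))$. Hence $\zeta_i\sim R^{2i+1}$. Put
$$g(t)=\prod_{i\in J}(1-t/\zeta_i),\qquad u_k=\frac{a_k}{\lambda_k^2\,g(\lambda_k)^2},$$
and choose $z^{(0)}$ accordingly. Then $\langle t^2g\cdot g/(\zeta_i-t)\rangle_n=0$ for $i\in J$. So $g$ is the orthogonal polynomial of degree $m$ for the weights $\lambda_k^2u_k$, and it coincides with the polynomial $g$ of Part 1.

With $S=\sum_ka_k/\lambda_k$ we have $\delta_n=\beta S=\beta^2\sum_ka_k$. Insert (5.3) into $\langle t\,q\,g/(\zeta_i-t)\rangle_n=0$. Partial fractions and the definition of the $\zeta_i$ give
$$\sum_k\frac{a_k}{\lambda_k(\zeta_i-\lambda_k)}=\frac S{\zeta_i},\qquad\sum_k\frac{a_k}{(\zeta_l-\lambda_k)(\zeta_i-\lambda_k)}=0\quad(l\ne i).$$
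It follows that $b_i=S/W_i$, where $W_i=\zeta_i\sum_ka_k/(\zeta_i-\lambda_k)^2\sim R^{-i-1}$. Thus
$$\frac{\delta_j}{\delta_n}=\sum_{k\le j}\left(\frac{2a_k}{S\lambda_k}-2\sum_{i\in J}\frac{a_k}{W_i(\zeta_i-\lambda_k)}-\frac{a_k}{\sum_la_l}\right).$$
Regarded as vectors indexed by $k$, the three quotients have the limits
$$\frac{a_k}{S\lambda_k}\to e_1,\qquad\frac{a_k}{W_i(\zeta_i-\lambda_k)}\to e_i-e_{i+1},\qquad\frac{a_k}{\sum_la_l}\to e_n .$$
This gives the required limits of $\delta_j/\delta_n$.

**Part 3.** Sufficiency follows from Part 2 with $\varphi_k=f(\lambda_k)/\lambda_k$. Necessity is Lemma 3.2 with $\psi(t)=f(t)/t$, since the $p_m$ in that lemma are CG polynomials. $\square$

The restriction on $f$ in Part 3 cannot be dropped. By (5.1), any nondecreasing $f(\lambda)/\lambda$ with values in $[1,2]$ also gives monotone errors.

The sign rule also applies to the Lanczos approximation $H_m(A)b$ of $F(A)b$, where $H_m$ is the polynomial of degree less than $m$ that interpolates $F$ at the Ritz values in $\mathcal K_m(b)$. Monotonicity of the full Euclidean error is known for the exponential [1], for Stieltjes functions [2] and for Laplace–Stieltjes functions [12]. It holds below every cutoff as well.

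**THEOREM 5.2.** *Let $A$ be symmetric, and let $(-1)^lF^{(l)}\ge0$ for all $l\ge0$ on an open interval containing the spectrum. Let $m\ge1$, and let $b$ have more than $m+1$ nonzero components. Then the errors $y^{(m)}=F(A)b-H_m(A)b$ satisfy*
$$\sum_{k\le j}(y^{(m+1)}_k)^2\le\sum_{k\le j}(y^{(m)}_k)^2,\qquad j=1,\dots,n.$$

*Proof.* Let $\eta_0,\dots,\eta_m$ and $\theta_0,\dots,\theta_{m-1}$ be the Ritz values in $\mathcal K_{m+1}(b)$ and $\mathcal K_m(b)$. Let $P$ and $Q$ be the monic polynomials with these zeros. The interpolation error formula gives
$$F-H_{m+1}=(-1)^{m+1}P\,G,\qquad G(t)=(-1)^{m+1}F[\eta_0,\dots,\eta_m,t].$$
By the mean value theorem for divided differences, $G$ is nonnegative and nonincreasing. Lagrange interpolation at the $\eta_i$ gives
$$H_{m+1}-H_m=(-1)^{m+1}\sum_{i=0}^m\frac{c_iP}{\eta_i-t},\qquad c_i=(-1)^mF[\theta_0,\dots,\theta_{m-1},\eta_i]\,\frac{Q(\eta_i)}{P'(\eta_i)} .$$
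Here $c_i\ge0$, since $Q(\eta_i)/P'(\eta_i)\ge0$ by interlacing.

Orthogonality gives $\sum_kb_k^2P(\lambda_k)^2/(\eta_i-\lambda_k)=0$. Apply the sign rule with $\varphi_k=G(\lambda_k)$ for $k\le j$ and $\varphi_k=0$ otherwise. This yields $\sum_{k\le j}y_k^{(m+1)}(y_k^{(m)}-y_k^{(m+1)})\ge0$, which implies the claim. $\square$

## 6. Conclusion

The weighting of the axes in the three-dimensional proof of [8] reflects a general property of Krylov iterations: the error energy below any spectral cutoff decreases in every step. For a discretized second-order elliptic operator, the descent estimates therefore hold with unchanged factors in all discrete Sobolev norms of order at most one, including fractional and negative orders. For the $A$-gradient the factor is less than $\lambda_1/\lambda_2$ in each of these norms, whatever the size of $\lambda_n$.

The monotone norms are completely described for one gradient step by (3.3), and for CG with spectrum-independent coefficients by (5.1). Weight functions that are comparable to $\lambda$ at infinity, and for which $f(\lambda)/\lambda$ is not nonincreasing, are not classified here for the later Lanczos and CG steps.
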